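\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal generalized conditional gradient method for multiobjective optimization with a different norm for each objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the best achievable convergence rate for convex multiobjective optimization over a compact set when each of the $m$ objectives is smooth in a norm of its own. After $T$ evaluations of the Jacobian, conditional gradient methods have error $O(1/T)$ in this setting. Accelerated methods, which use one norm for all the objectives, have error $O(m/T^2)$. We propose an adaptive generalized conditional gradient method with error $O(\min\{1/T,\log(2m)/T^2\})$, and we prove a matching lower bound for all randomized first-order methods. Thus the rate $O(1/T)$ is optimal only when the number of objectives is exponential in $T$. The method needs no Lipschitz constants, its iterates never increase an objective, and for Euclidean norms it solves the same order of subproblems as the usual conditional gradient method. It also covers H\"older smooth and nonsmooth objectives. The main tool is a rule for following convex sets with a common point whose total squared movement is $O(\log m)$ in $m$ norms simultaneously.
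\end{abstract}

\section{Introduction}\label{sec1}

Decisions in engineering design, finance, and machine learning are usually judged by several criteria. One then looks for a (weakly) Pareto optimal point, and often for one that is no worse than the current decision in any criterion. A weighted sum with fixed weights does not ensure the second property. Multiobjective descent methods ensure it by construction.

Many single-objective methods now have multiobjective versions with the same rates. In particular, accelerated methods reduce the merit function of \cite{TFYmerit} at the rate $O(1/T^2)$, where $T$ is the number of evaluations of the Jacobian \cite{SP,TFYacc}. Differences between the functions have also been studied. The scaled method of \cite{CTY} allows a different Lipschitz constant for each objective, and the method of \cite{ZG} allows a different H\"older exponent for each component of a composition. All of these accelerated methods measure every function in the same norm.

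The {\it Frank-Wolfe} ({\it conditional gradient}) method \cite{FW} was extended to multiobjective problems in \cite{AFP1} and to composite objectives in \cite{AFP2}. Gebrie and Fukuda \cite{GF} gave an adaptive version that needs no Lipschitz constants. They proved the rate $O(1/T)$ and described it as the best achievable one. If one Euclidean norm suits all the objectives, fewer evaluations are enough, even when only subproblems of conditional gradient type are solved \cite{LZ,VDJF}.

However, the conditional gradient method has an advantage that the accelerated methods lack. It uses no norm, and its rate depends only on the largest of the curvature constants of the objectives \cite{DN,VDJF}. Each objective is therefore measured in the geometry that suits it best. This matters as soon as the objectives depend on different variables, as in multi-task learning \cite{SK}. Suppose that each objective alone could be minimized at the rate $O(C/T^2)$ with its own norm and prox-function. Adding up the $m$ prox-functions gives only $O(mC/T^2)$, and in general no single prox-function does better (Remark~\ref{rem:single}). It is also not enough that all objectives are smooth in the maximum of the $m$ norms. Indeed, for functions that are smooth in the $\ell_\infty$ norm, the rate $O(1/T)$ on a box is optimal up to a logarithm \cite{GN}. We are not aware of a bound better than $O(C\min\{1/T,m/T^2\})$ for this problem, which gives no acceleration before $T=m$.

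Here, we show that the optimal rate is
\begin{equation}\label{main}
\Theta\Big(C\min\Big\{\frac1T,\ \frac{\log(2m)}{T^2}\Big\}\Big).
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) holds for composite objectives and arbitrary norms. It is attained by one adaptive algorithm, which does not need to know $C$ or which norm belongs to which objective. For Euclidean norms, the algorithm reaches accuracy $\mu$ with $O(C/\mu)$ linear subproblems, with no dependence on $m$. The lower bound (Theorem~\ref{thm:lower}) already holds for Euclidean norms. It applies to randomized methods that may query each objective at a different point, inside or outside the feasible set.

Several ingredients come from earlier work. The outer scheme is the level method of \cite{LNN} in the accelerated form of \cite{Lan}, and the use of inner conditional gradient steps is due to \cite{LZ}. The error of a level method is governed by the movement of its search points, and recent papers exploit this by choosing points that move little in one given norm \cite{Loginov,MG}. Our prox-function is a weighted sum whose weights are updated multiplicatively \cite{AHK}. It is related to Sherman's regularizer for bilinear box-simplex games \cite{JT,Sherman}. The lower bound uses, as a building block, the smoothed maximum of randomly chosen affine functions from \cite{DG,GN,Nem}. The new ingredients are the simultaneous movement bound of Lemma~\ref{lem:balanced} and the tree of code words in Section~\ref{sec6}.

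Section~\ref{sec2} fixes the notation and the assumptions. Balanced search points are introduced in Section~\ref{sec3}. The algorithm is stated in Section~\ref{sec4} and analyzed in Section~\ref{sec5}. Section~\ref{sec6} proves the lower bound, and Section~\ref{sec7} gives two examples.

\section{Preliminaries}\label{sec2}

For $a,b\in\R^m$, we write $a\preceq b$ if $a_i\le b_i$ for all $i$, and $a\prec b$ if $a_i<b_i$ for all $i$. We put $e_m=(1,\dots,1)^\top$ and $[m]=\{1,\dots,m\}$. A seminorm is called Euclidean if it has the form $x\mapsto\|Ax\|_2$ for some matrix $A$. For a convex function $h$, let
$$D_h(y,x):=h(y)-h(x)-\ip{\nabla h(x)}{y-x}.$$
If $h$ is not differentiable at $x$, then $\nabla h(x)$ stands for a fixed subgradient.

Let $\Omega\subset\R^n$ be nonempty, compact, and convex. We study the problem
\begin{equation}\label{prob}
\min\ \V(x):=\mathcal F(x)+\mathcal G(x)\qquad\text{s.t. } x\in\Omega,
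\end{equation}
where $\mathcal F=(f_1,\dots,f_m)$, $\mathcal G=(g_1,\dots,g_m)$, and $\V_i=f_i+g_i$. An {\it evaluation} is the computation of all $f_i(x)$ and $\nabla f_i(x)$ at one point $x$. The following assumption is in force in Sections~\ref{sec2}--\ref{sec5}.

\begin{assumption}\label{ass}\leavevmode
\begin{description}
\item[(A1)] Each $f_i\colon\R^n\to\R$ is convex. Each $g_i$ is convex, lower semicontinuous, and finite on $\Omega$.
\item[(A2)] We are given seminorms $\|\cdot\|_j$ and continuously differentiable convex functions $h_j$ on $\Omega$, $j\in[M]$, such that
$$0\le h_j(x)\le1\quad\text{and}\quad D_{h_j}(y,x)\ge\|y-x\|_j^2\qquad\text{for all }x,y\in\Omega.$$
\item[(A3)] There are $C>0$, $\nu\in[0,1]$, and $\rho_{ij}\ge0$ with $\sum_{j}\rho_{ij}=1$, all unknown to the method, such that
$$D_{f_i}(y,x)\le C\Big(\sum_{j=1}^M\rho_{ij}\|y-x\|_j^2\Big)^{(1+\nu)/2}\qquad\text{for all }x,y\in\Omega,\ i\in[m].$$
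\end{description}
\end{assumption}

The main case is $\nu=1$, $M=m$, and $\rho_{ii}=1$. Suppose that $\nabla f_i$ is $L_i$-Lipschitz with respect to a norm $|\cdot|_i$. Suppose also that we have a prox-function that is $1$-strongly convex in this norm and takes values in $[0,R_i^2]$ on $\Omega$. Divide the prox-function by $R_i^2$ and the norm by $\sqrt2R_i$. Then (A2) and (A3) hold with
$$C=\max_{i\in[m]}L_iR_i^2,$$
and $L_iR_i^2$ is the constant in the accelerated rate for $f_i$ alone. The case $\nu=0$ covers nonsmooth Lipschitz functions $f_i$. Throughout, the subscript $2$ in $\|\cdot\|_2$ always refers to the standard Euclidean norm, and
$$\Lambda:=\log_2(6M).$$

When we count subproblems, we also assume that for some $\kappa\ge1$,
\begin{equation}\label{curv}
D_{h_j}\big(x+\tau(y-x),x\big)\le\kappa\tau^2\qquad\text{for all }x,y\in\Omega,\ \tau\in[0,1],\ j\in[M].
\end{equation}
This holds with $\kappa=4$ if the seminorms are Euclidean and $h_j(x)=\|x-\bar x\|_j^2$ for some $\bar x$.

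A point $x\in\Omega$ is weakly Pareto optimal if no $y\in\Omega$ satisfies $\V(y)\prec\V(x)$. As in \cite{GF,TFYmerit}, define for $x,y\in\Omega$
\begin{gather*}
\psi(x,y):=\max_{i\in[m]}\big\{\ip{\nabla f_i(x)}{y-x}+g_i(y)-g_i(x)\big\},\qquad
\theta(x):=\min_{y\in\Omega}\psi(x,y),\\
u_0(x):=\sup_{y\in\Omega}\min_{i\in[m]}\big(\V_i(x)-\V_i(y)\big).
\end{gather*}
Given $x_0\in\Omega$ and $\mu>0$, our task is to find $x\in\Omega$ with $\V(x)\preceq\V(x_0)$ and $u_0(x)\le\mu$.

\begin{lemma}\label{lem:basic}
Let $x,y\in\Omega$ and $\delta\in\R$.
\begin{description}
\item[(a)] We have $0\le u_0(x)\le-\theta(x)$, and $u_0(x)=0$ if and only if $x$ is weakly Pareto optimal.
\item[(b)] If $\V(y)\preceq\V(x)-\delta e_m$, then $u_0(y)\le u_0(x)-\delta$.
\item[(c)] We have $\|x-y\|_j^2\le4$ for all $j\in[M]$.
\end{description}
\end{lemma}
\begin{proof}
Convexity of the $f_i$ gives $\psi(x,y)\le\max_i(\V_i(y)-\V_i(x))$, and hence $u_0\le-\theta$. The rest of (a) and (b) follows from the definition of $u_0$. For (c), let $z=(x+y)/2$. By (A2), $\frac12\|x-y\|_j^2\le h_j(x)+h_j(y)-2h_j(z)\le2$.
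\end{proof}

We also need the gap estimate for the classical Frank-Wolfe method.

\begin{lemma}[{\cite[Theorem 2]{Jaggi}}]\label{lem:jaggi}
Let $H$ be convex and differentiable on a compact convex set $K$, with $D_H(x+\tau(y-x),x)\le\kappa\tau^2$ for all $x,y\in K$ and $\tau\in[0,1]$. If the Frank-Wolfe method with step sizes $2/(s+2)$ is run for $r\ge2$ iterations, then one of its iterates $v$ satisfies $\max_{v'\in K}\ip{\nabla H(v)}{v-v'}\le 13.5\,\kappa/(r+2)$.
\end{lemma}

\section{Balanced Search Points}\label{sec3}

Our algorithm will choose search points $v_t$ in convex sets $K_t$ that are revealed one at a time. The error in the $i$th objective will be controlled by the total squared movement of these points in the seminorms of that objective. The next definition keeps all of these movements small. A seminorm in which the points have moved receives a larger weight in later steps.

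\begin{definition}[$\eta$-balanced sequence]\label{def}
Let $\eta\ge0$, $v_0\in\Omega$, and let $K_1,K_2,\dots$ be nonempty compact convex subsets of $\Omega$. For points $v_t\in K_t$, put $W_j^0=W_j^1:=1$, $p_0:=0$, and for $t\ge1$,
\begin{gather}
W_j^{t+1}:=W_j^t\Big(1+\frac14\|v_t-v_{t-1}\|_j^2\Big),\label{weights}\\
S_t:=\sum_{j=1}^MW_j^t,\qquad H_t:=\sum_{j=1}^MW_j^th_j,\qquad p_t:=\nabla H_t(v_t).\nonumber
\end{gather}
The sequence $\{v_t\}$ is called $\eta$-balanced if, for every $t\ge1$,
\begin{equation}\label{bal}
\ip{p_t-p_{t-1}}{v_t-v}\le\eta S_t\qquad\text{for all }v\in K_t.
\end{equation}
\end{definition}

The function $H_t$ is known before $v_t$ is chosen, and any minimizer of $H_t-\ip{p_{t-1}}{\cdot}$ over $K_t$ satisfies \eqref{bal}. Thus a balanced sequence can always be continued, even if $K_t$ depends on the earlier points.

\begin{lemma}\label{lem:balanced}
Let $v_1,\dots,v_N$ be $\eta$-balanced.
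\begin{description}
\item[(a)] For every $j\in[M]$, we have $\sum_{t=1}^N\|v_t-v_{t-1}\|_j^2\le4\log_2S_{N+1}$.
\item[(b)] If $K_1\cap\dots\cap K_N\ne\emptyset$, then $S_{N+1}\le6M\exp(\eta N)$.
\end{description}
\end{lemma}
\begin{proof}
Write $q_j^t:=\|v_t-v_{t-1}\|_j^2$, which lies in $[0,4]$ by Lemma~\ref{lem:basic}(c). Since $1+a\ge2^a$ for $a\in[0,1]$, the update \eqref{weights} gives $S_{N+1}\ge W_j^{N+1}\ge2^{\sum_tq_j^t/4}$. This proves (a).

For (b), fix $z\in K_1\cap\dots\cap K_N$ and define, for $1\le t\le N$,
$$P_t:=2S_t-H_t(v_t)-\ip{p_t}{z-v_t},\qquad Q_t:=\sum_{j=1}^MW_j^{t-1}q_j^t .$$
By convexity, $H_t(v_t)+\ip{p_t}{z-v_t}\le H_t(z)\le S_t$, so $P_t\ge S_t$. Since $W_j^t\le2W_j^{t-1}$, we also have
\begin{equation}\label{growth}
2(S_{t+1}-S_t)=\frac12\sum_{j=1}^MW_j^tq_j^t\le Q_t .
\end{equation}
These two facts give
\begin{equation}\label{SPQ}
S_{t+1}\le P_t+Q_t .
\end{equation}
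Let $t<N$. We apply \eqref{bal} at step $t+1$ with $v=z$, and we use $H_{t+1}\ge H_t$ on $\Omega$. This yields
\begin{align*}
P_{t+1}&\le2S_{t+1}-H_t(v_{t+1})-\ip{p_t}{z-v_{t+1}}+\eta S_{t+1}\\
&=P_t+2(S_{t+1}-S_t)-D_{H_t}(v_{t+1},v_t)+\eta S_{t+1}\\
&\le P_t+Q_t-Q_{t+1}+\eta S_{t+1},
\end{align*}
where the last line follows from \eqref{growth} and (A2). By \eqref{SPQ},
$$P_{t+1}+Q_{t+1}\le(1+\eta)(P_t+Q_t).$$
Finally, \eqref{bal} with $t=1$ and $p_0=0$ gives $P_1\le(2+\eta)M$, and $Q_1\le4M$. Hence $S_{N+1}\le P_N+Q_N\le6M(1+\eta)^N$.
\end{proof}

\begin{remark}\label{rem:single}
If the sets have a common point, a $0$-balanced sequence has total squared movement at most $4\Lambda$ in every seminorm. The usual argument with one fixed prox-function $h$ bounds this movement by the range of $h$, which may have to be as large as $M$. For example, let $\Omega=[-1,1]^M$ and $\|x\|_j=|x_j|$, and suppose that $D_h(y,x)\ge\|y-x\|_j^2$ for all $j$. Replace the coordinates of $0$ by independent random signs, one at a time. Each replacement raises the expected value of $h$ by at least $1$, so $\max_\Omega h\ge h(0)+M$.
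\end{remark}

Balanced points can be computed by linear minimization.

\begin{lemma}\label{lem:inner}
If \eqref{curv} holds and $\eta>0$, then a point $v_t\in K_t$ satisfying \eqref{bal} can be found by minimizing at most $4+14\kappa/\eta$ linear functions over $K_t$.
\end{lemma}
\begin{proof}
Condition \eqref{bal} says that the Frank-Wolfe gap of $H:=(H_t-\ip{p_{t-1}}{\cdot})/S_t$ at $v_t$ is at most $\eta$. By \eqref{curv}, Lemma~\ref{lem:jaggi} applies to $H$, and some $r\le2+14\kappa/\eta$ suffices. One minimization gives a starting point in $K_t$, and $r+1$ more give the iterates and their gaps. We stop at the first gap that is at most $\eta$, so $\kappa$ need not be known.
\end{proof}

\section{The Proposed Algorithm and Its Properties}\label{sec4}

The algorithm keeps a point $x_k$, an upper bound $\Gamma_k$ on $u_0(x_k)$, and a number $N_k$ of inner steps. At each stage, it tries to improve all the objectives by $\Gamma_k/2$. It may obtain half of this improvement, or it may prove that the target cannot be reached. If neither happens, it doubles $N_k$.

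\par\noindent\rule{\textwidth}{1pt}
\begin{alg}\label{alg1}
{\bf Balanced Generalized Conditional Gradient (B-GCG)}
\par\noindent\rule{\textwidth}{1pt}
Choose $x_0\in\Omega$. Find $y\in\Omega$ with $\psi(x_0,y)=\theta(x_0)$, and let $\delta_0:=\max_i(\V_i(y)-\V_i(x_0))$. Set $x_1:=y$ if $\delta_0<0$, and $x_1:=x_0$ otherwise. Set $\Gamma_1:=\min\{\delta_0,0\}-\theta(x_0)$, $N_1:=1$, and $k:=1$.
\begin{description}
\item[\underline{STEP 1.}] If $\Gamma_k=0$, stop. Otherwise, reset $p_0$ and the weights as in Definition~\ref{def}, and put
$$N:=N_k,\qquad\eta:=\frac{\Lambda}{2N},\qquad b:=\V(x_k)-\frac{\Gamma_k}2e_m,\qquad z_0=v_0:=x_k .$$
\item[\underline{STEP 2.}] {\bf Balanced search:} For $t=1,\dots,N$, do the following with $\tau_t:=2/(t+1)$.
\begin{itemize}
\item[(i)] Put $y_t:=(1-\tau_t)z_{t-1}+\tau_tv_{t-1}$ and
$$K_t:=\big\{v\in\Omega:\ f_i(y_t)+\ip{\nabla f_i(y_t)}{v-y_t}+g_i(v)\le b_i\ \text{ for all }i\in[m]\big\}.$$
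If $K_t=\emptyset$, set $x_{k+1}:=x_k$ and go to {\bf STEP 4}.
\item[(ii)] Find $v_t\in K_t$ satisfying \eqref{bal}, and update the weights by \eqref{weights}. If $S_{t+1}>36M^2$, set $x_{k+1}:=x_k$ and go to {\bf STEP 4}.
\item[(iii)] Put $z_t:=(1-\tau_t)z_{t-1}+\tau_tv_t$.
\end{itemize}
\item[\underline{STEP 3.}] {\bf Descent test:} If $\V(z_N)\preceq\V(x_k)-\frac{\Gamma_k}4e_m$, set $x_{k+1}:=z_N$ and go to {\bf STEP 4}. Otherwise, set $(x_{k+1},\Gamma_{k+1},N_{k+1}):=(x_k,\Gamma_k,2N_k)$, increase $k$ by one, and go to {\bf STEP 1}.
\item[\underline{STEP 4.}] Set $\Gamma_{k+1}:=\frac34\Gamma_k$ and $N_{k+1}:=N_k$, increase $k$ by one, and go to {\bf STEP 1}.
\end{description}
\end{alg}
\par\noindent\rule{\textwidth}{1pt}

\begin{remark}\label{rem:alg}\leavevmode
\begin{description}
\item[(a)] The algorithm uses none of $C$, $\nu$, $\rho_{ij}$, or $\mu$. Its weights belong to the seminorms and not to the objectives. One can therefore supply a list of candidate geometries without matching them to the objectives.
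\item[(b)] By a {\it subproblem} we mean the initial minimization of $\psi(x_0,\cdot)$, or the minimization of a linear function over $K_t$, including the detection of $K_t=\emptyset$. The latter has the same form as the subproblem of \cite{AFP2,GF} written with an epigraph variable: a linear cost, the constraint $v\in\Omega$, and $m$ constraints in which only the $f_i$ are linearized. Both are linear programs when $\Omega$ and the $g_i$ are polyhedral.
\end{description}
\end{remark}

The next result describes the outcomes of {\bf STEP 2}. Its proof is valid for any target $b\in\R^m$.

\begin{proposition}\label{prop}
Consider one execution of {\bf STEP 2}.
\begin{description}
\item[(a)] If it is interrupted in (i) or (ii), then no $z\in\Omega$ satisfies $\V(z)\preceq b$.
\item[(b)] Otherwise, $z_N\in\Omega$ and
$$\V(z_N)\preceq b+\frac{4C\,\big(\min\{4N,8\Lambda\}\big)^{(1+\nu)/2}}{N^{(1+3\nu)/2}}\,e_m .$$
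\end{description}
\end{proposition}
\begin{proof}
Suppose that $z\in\Omega$ and $\V(z)\preceq b$. By convexity of the $f_i$, the point $z$ lies in every $K_t$. Lemma~\ref{lem:balanced}(b) then gives $S_{t+1}\le6M\exp(\Lambda/2)\le36M^2$ for $t\le N$. So there is no interruption, which proves (a).

For (b), fix $i$ and let $r_t:=(\sum_j\rho_{ij}\|v_t-v_{t-1}\|_j^2)^{1/2}$. Since $S_{N+1}\le36M^2$, Lemmas~\ref{lem:basic}(c) and~\ref{lem:balanced}(a) give
\begin{equation}\label{move}
\sum_{t=1}^Nr_t^2\le\min\{4N,8\Lambda\}.
\end{equation}
All the points $y_t$ and $z_t$ lie in $\Omega$. The function $\ell(v):=f_i(y_t)+\ip{\nabla f_i(y_t)}{v-y_t}+g_i(v)$ is convex, and it satisfies $\ell\le\V_i$ and $\ell(v_t)\le b_i$. Since $z_t-y_t=\tau_t(v_t-v_{t-1})$, (A3) gives
$$\V_i(z_t)\le\ell(z_t)+C(\tau_tr_t)^{1+\nu}\le(1-\tau_t)\V_i(z_{t-1})+\tau_tb_i+C(\tau_tr_t)^{1+\nu}.$$
Subtract $b_i$, multiply by $t(t+1)$, and sum over $t$. Because $t(t+1)(1-\tau_t)=(t-1)t$ and $t(t+1)\tau_t^{1+\nu}\le4N^{1-\nu}$, we obtain
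$$N(N+1)\big(\V_i(z_N)-b_i\big)\le4CN^{1-\nu}\sum_{t=1}^Nr_t^{1+\nu}\le4CN^{3(1-\nu)/2}\Big(\sum_{t=1}^Nr_t^2\Big)^{(1+\nu)/2},$$
where the last step is H\"older's inequality. Now (b) follows from \eqref{move}.
\end{proof}

For $\Gamma>0$, define
$$\bar N(\Gamma):=\begin{cases}\min\big\{64C/\Gamma,\ \sqrt{128C\Lambda/\Gamma}\big\},&\text{if }\nu=1,\\[1mm]
(16C/\Gamma)^{2/(1+3\nu)}(8\Lambda)^{(1+\nu)/(1+3\nu)},&\text{if }\nu<1.\end{cases}$$
The error term in Proposition~\ref{prop}(b) is at most $\Gamma/4$ whenever $N\ge\bar N(\Gamma)$. Moreover,
\begin{equation}\label{Nbar}
\bar N(4C)\ge1\qquad\text{and}\qquad\bar N(a\Gamma)\le a^{-1/2}\bar N(\Gamma)\quad\text{for all }a\ge1 .
\end{equation}

\begin{lemma}\label{lem:inv}
The sequences generated by Algorithm~\ref{alg1} have the following properties for $k\ge1$.
\begin{description}
\item[(a)] $\V(x_k)\preceq\V(x_{k-1})$ and $u_0(x_k)\le\Gamma_k\le4C$.
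\item[(b)] If $\Gamma_1>0$, then $N_k\le2\bar N(\Gamma_k)$, and $\Gamma_k\to0$.
\end{description}
\end{lemma}
\begin{proof}
Monotonicity holds by construction. Lemma~\ref{lem:basic}(a) and (b) give $u_0(x_1)\le\Gamma_1$. By (A3) and Lemma~\ref{lem:basic}(c), the initial point $y$ satisfies
$$\Gamma_1\le\delta_0-\psi(x_0,y)\le\max_iD_{f_i}(y,x_0)\le4C .$$
Assume that $u_0(x_k)\le\Gamma_k$. If {\bf STEP 2} is interrupted, Proposition~\ref{prop}(a) shows that each $z\in\Omega$ has an index $i$ with $\V_i(x_k)-\V_i(z)<\Gamma_k/2$. Hence $u_0(x_{k+1})\le\Gamma_k/2$. If the descent test succeeds, Lemma~\ref{lem:basic}(b) gives $u_0(x_{k+1})\le\frac34\Gamma_k$. If it fails, $x_k$ and $\Gamma_k$ do not change. This proves (a).

By Proposition~\ref{prop}(b), the descent test can fail only if $N_k<\bar N(\Gamma_k)$. By \eqref{Nbar}, we have $N_1\le\bar N(\Gamma_1)$, and $\bar N(\Gamma_k)$ is nondecreasing in $k$. The bound in (b) follows by induction. Consequently, each value of $\Gamma_k$ is kept for finitely many stages, and $\Gamma_k\to0$.
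\end{proof}

If $\Gamma_1=0$, then $x_1$ is weakly Pareto optimal by Lemma~\ref{lem:inv}(a). From now on, we assume that $\Gamma_1>0$.

\section{Convergence Analysis}\label{sec5}

We first consider the limit points and then count the work.

\begin{theorem}\label{thm:limit}
All limit points of the sequence $\{x_k\}$ of Algorithm~\ref{alg1} are weakly Pareto optimal for \eqref{prob}, and they are no worse than $x_0$ in any objective.
\end{theorem}
\begin{proof}
Let $\bar x$ be a limit point. Lower semicontinuity and monotonicity give $\V(\bar x)\preceq\V(x_k)$ for all $k\ge0$. Hence $u_0(\bar x)\le u_0(x_k)\le\Gamma_k\to0$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\mu>0$, Algorithm~\ref{alg1} finds a point $x_k$ with $\V(x_k)\preceq\V(x_0)$ and $u_0(x_k)\le\Gamma_k\le\mu$ after at most $2+60\bar N(\mu)$ evaluations. In particular, the following statements hold with absolute constants.
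\begin{description}
\item[(a)] If $\nu=1$, then the iterate $x$ available after $T\ge3$ evaluations satisfies
$$u_0(x)=O\Big(C\min\Big\{\frac1T,\frac{\log(2M)}{T^2}\Big\}\Big).$$
\item[(b)] For every $\nu\in[0,1]$, this iterate satisfies $u_0(x)=O\big(C\,(\log(2M))^{(1+\nu)/2}\,T^{-(1+3\nu)/2}\big)$.
\item[(c)] If $\nu=1$, \eqref{curv} holds, and the points $v_t$ are computed as in Lemma~\ref{lem:inner}, then accuracy $\mu$ is reached after $O(1+\kappa C/\mu)$ subproblems.
\end{description}
\end{theorem}
\begin{proof}
Consider the stages that share a value $\Gamma_k=\Gamma$. Their lengths $N_k$ double from one stage to the next and are at most $2\bar N(\Gamma)$. So they add up to at most $4\bar N(\Gamma)$. The distinct values $\Gamma>\mu$, listed in increasing order, are at least $\mu,\frac43\mu,(\frac43)^2\mu,\dots$. By \eqref{Nbar},
\begin{equation}\label{sumN}
\sum_{k:\,\Gamma_k>\mu}N_k\le4\bar N(\mu)\sum_{r=0}^\infty\Big(\frac34\Big)^{r/2}\le30\bar N(\mu).
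\end{equation}
The initialization uses two evaluations, and stage $k$ uses at most $N_k+1\le2N_k$. With Lemma~\ref{lem:inv}(a), this proves the first claim. Statements (a) and (b) follow by solving $2+60\bar N(\mu)=T$ for $\mu$.

By Lemma~\ref{lem:inner}, stage $k$ solves at most $4N_k+28\kappa N_k^2/\Lambda$ subproblems. By \eqref{sumN}, the total is $O(1+\bar N(\mu)+\kappa\bar N(\mu)^2/\Lambda)$. Since $\bar N(\mu)\le64C/\mu$ and $\bar N(\mu)^2\le128C\Lambda/\mu$, we obtain (c).
\end{proof}

The theorem also improves the complexity of finding a point with $\theta(x)\ge-\mu$. For this task, the bound in \cite{GF} is $O(1/\mu^2)$, and the bound in \cite{VDJF} for the analogous min-max gap is $O(1/\mu)$.

\begin{corollary}
Let $\nu=1$ and $0<\mu\le8C$, and suppose that $C$ is known. Then a point $x\in\Omega$ with $\V(x)\preceq\V(x_0)$ and $\theta(x)\ge-\mu$ can be found with $O\big((C/\mu)^{2/3}\Lambda^{1/3}\big)$ evaluations.
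\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg1} to accuracy $\delta:=\mu^{4/3}(\Lambda/C)^{1/3}$. Then, as long as $\theta(x)<-\mu$, replace $x$ by $x+\tau(y-x)$, where $\psi(x,y)=\theta(x)$ and $\tau=\mu/(8C)$. Each such step lowers every objective by at least $\tau\mu-4C\tau^2=\mu^2/(16C)$. By Lemma~\ref{lem:basic}, there are at most $16C\delta/\mu^2$ of these steps. Both $C\delta/\mu^2$ and $\sqrt{C\Lambda/\delta}$ equal $(C/\mu)^{2/3}\Lambda^{1/3}$.
\end{proof}

\section{Lower Complexity Bound}\label{sec6}

We now show that Theorem~\ref{thm:upper}(a) cannot be improved. Let $\mathcal G=0$. A {\it $T$-round method} knows $\Omega$, $x_0$, $C$, and the seminorms, and it may use randomness and unlimited computation. In each round, it chooses one point $x^i\in\R^n$ for each objective and receives $f_i(x^i)$ and $\nabla f_i(x^i)$. After $T$ rounds, it returns a point $\hat x\in\Omega$. Every method that makes $T$ evaluations is of this kind.

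\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m,T\ge1$ and $C>0$, and put
$$\mu:=c\,C\min\Big\{\frac1T,\frac{\log_2(2m)}{T^2}\Big\}.$$
Then there are a dimension $n$, a compact convex set $\Omega\subset\R^n$ containing $x_0=0$, Euclidean seminorms with $\|x\|_i\le1$ on $\Omega$, and random differentiable convex functions $f_1,\dots,f_m$ with
\begin{equation}\label{class}
D_{f_i}(y,x)\le C\|y-x\|_i^2\qquad\text{for all }x,y\in\R^n,
\end{equation}
such that every $T$-round method satisfies
$$\mathbb P\big(\V(\hat x)\preceq\V(x_0)+\mu e_m\ \text{ and }\ u_0(\hat x)\le\mu\big)\le\frac1{50}.$$
\end{theorem}

These instances satisfy Assumption~\ref{ass} with $\nu=1$, $M=m$, and $h_i=\|\cdot\|_i^2$. Thus Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{main}. The seminorms can be made norms by adding a small multiple of $\|x\|_2^2$ to their squares and rescaling.

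The instance hides a path in a tree of depth $d\approx\log m$. Finding the next node of the path takes about $\ell=T/d$ rounds. A point that does not follow the path to its end is penalized, and the penalties from all $d$ levels add up in a single objective. The notation below is local to this section.

\subsection*{Construction}

Fix integers $d,\ell\ge1$ with $T\le d\ell$, and put
$$\vartheta:=\frac1{64d},\qquad\delta:=\frac{\vartheta}{2\ell+1},\qquad\alpha:=\frac{\delta}{4(2\ell+1)},\qquad\gamma:=\frac\alpha{32},\qquad\iota:=\frac{\delta}{4\sqrt{2\ell}}.$$
Let $B:=200d$. By Hoeffding's inequality, a Hamming ball of radius $B/4$ contains at most a fraction $\exp(-B/8)$ of $\{0,1\}^B$. A greedy choice therefore gives a set $\mathcal W\subset\{0,1\}^B$ with $|\mathcal W|\ge\exp(25d)$ in which any two words differ in at least $B/4$ positions.

A {\it leaf} is a sequence $\sigma=(w_1,\dots,w_d)\in\mathcal W^d$. A {\it node} is a sequence of fewer than $d$ words, and its children are obtained by appending one word. The objectives are indexed by
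$$i=(a,\omega)\in I:=\{0,1\}^d\times[B],\qquad m_0:=|I|=200d\,2^d\le400^d .$$
We say that $\sigma$ {\it departs from $i$ at the node} $(w_1,\dots,w_{j-1})$ if $j$ is the first index with $w_j(\omega)\ne a_j$. A leaf departs from $i$ at no more than one node.

Fix an integer $P\ge600(T+1)m_0/\iota^2$. The variable is $x=(\lambda,(y_i)_{i\in I})$. The vector $\lambda$ has one entry $\lambda_\sigma$ for each leaf. The vector $y_i$ has one entry $y_i(s,r,p)$ for each node $s$, each $r\in[2\ell-1]$, and each $p\in[P]$. Write $\Sigma(\lambda):=\sum_\sigma\lambda_\sigma$ and let
$$\Omega:=\big\{x:\ \lambda\ge0,\ \Sigma(\lambda)\le1,\ \|y_i\|_2\le1\text{ for all }i\in I\big\}.$$
Let $t_{i,s}$ be the sum of $\lambda_\sigma$ over the leaves that depart from $i$ at $s$. Define the linear map $X_ix:=((t_{i,s})_s,y_i)$ and the seminorm $\|x\|_i:=\|X_ix\|_2/\sqrt2$. On $\Omega$, we have $t_{i,s}\ge0$ and $\sum_st_{i,s}\le1$, and hence $\|x\|_i\le1$. Nothing so far is random.

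For each node $s$, draw a pointer $\pi(s)\in\mathcal W$ and positions $\xi(s,r)\in[P]$, $r\in[2\ell-1]$, all independent and uniform. Following the pointers from the empty sequence $s_0$ gives the nodes $s_0,\dots,s_{d-1}$ and the leaf $\sigma^*=s_d=(w_1^*,\dots,w_d^*)$. For $i=(a,\omega)$ and a node $s$ of length $j-1$, the pair $(i,s)$ is called {\it blocked} if $\pi(s)(\omega)=a_j$.

For each pair $(i,s)$, consider the following affine functions of the block $Y=(t_{i,s},y_i(s,\cdot,\cdot))$:
\begin{align*}
A_r(Y)&:=t_{i,s}-\vartheta-r\delta-\sqrt{2\ell}\;y_i(s,r,\xi(s,r)),\qquad r\in[2\ell-1],\\
A_{2\ell}(Y)&:=t_{i,s}-\vartheta-2\ell\delta .
\end{align*}
Let $\varphi_{i,s}$ be the maximum of $0,A_1,\dots,A_{2\ell-1}$ and, if $(i,s)$ is blocked, also of $A_{2\ell}$. It is $G$-Lipschitz with $G:=\sqrt{2\ell+1}$, and $\alpha G^2=\delta/4$. Its Moreau envelope
$$E_{i,s}(Y):=\min_{Y'}\Big\{\alpha\varphi_{i,s}(Y')+\frac12\|Y'-Y\|_2^2\Big\}$$
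is convex and has a $1$-Lipschitz gradient. If $Y'$ is the minimizer, then $\nabla E_{i,s}(Y)=Y-Y'$ and $\|Y-Y'\|_2\le\alpha G$. The Lipschitz bound also gives $E_{i,s}\ge\alpha\varphi_{i,s}-\alpha^2G^2/2$, so
\begin{equation}\label{env}
\alpha\max\{0,\varphi_{i,s}-\delta/8\}\le E_{i,s}\le\alpha\varphi_{i,s}.
\end{equation}

Let $\Phi_i(X):=\sum_sE_{i,s}$, a function of $X=((t_{i,s})_s,y_i)$. The blocks are disjoint, so $\nabla\Phi_i$ is $1$-Lipschitz. Since $\Phi_i\ge0=\Phi_i(0)$, we have $\|\nabla\Phi_i(X)\|_2\le\|X\|_2$ and $\Phi_i(X)\le\|X\|_2^2/2$. To make distant queries useless, let $\zeta$ be the function with $\zeta(0)=0$ and $\zeta'(v)=\min\{1,\max\{0,v\}\}$, and define
$$\widetilde\Phi_i(X):=\Phi_i(X)+\zeta\big(\|X\|_2^2-2-\Phi_i(X)\big),\qquad f_i(x):=\widetilde\Phi_i(X_ix)-\gamma\Sigma(\lambda).$$
If $m>m_0$, the remaining objectives are $-\gamma\Sigma(\lambda)$, with the zero seminorm. Queries to them give no information.

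\subsection*{Properties of the instance}

\begin{lemma}\label{lem:shape}
We have $\widetilde\Phi_i(X)=\Phi_i(X)$ if $\|X\|_2^2\le2$, and $\widetilde\Phi_i(X)=\|X\|_2^2-5/2$ if $\|X\|_2^2\ge6$. Each $f_i$ is convex and satisfies \eqref{class} with $C=56$.
\end{lemma}
\begin{proof}
The argument of $\zeta$ is at most $0$ in the first case and at least $1$ in the second. This gives both formulas. The function $(v,v')\mapsto v+\zeta(v'-v)$ is convex and nondecreasing in each variable, so $\widetilde\Phi_i$ is convex. Its gradient is $(1-\zeta')\nabla\Phi_i(X)+2\zeta'X$. On the ball $\|X\|_2^2\le6$, we have $\|2X-\nabla\Phi_i(X)\|_2\le3\sqrt6$. The gradient is therefore Lipschitz on this ball with constant $2+(3\sqrt6)^2=56$. Outside the ball it equals $2X$, so the same constant works everywhere. Hence $D_{f_i}(y,x)\le28\|X_i(y-x)\|_2^2=56\|y-x\|_i^2$.
\end{proof}

\begin{lemma}\label{lem:values}
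We have $\V(0)=0$. If $x\in\Omega$ and $\lambda_{\sigma^*}\le1/4$, then $\max_if_i(x)\ge2\gamma$ or $u_0(x)>\gamma/4$.
\end{lemma}
\begin{proof}
On $\Omega$, we have $f_i(x)=\Phi_i(X_ix)-\gamma\Sigma(\lambda)$ for $i\in I$, so $\V(0)=0$. Define $z\in\Omega$ as follows. Put $\lambda_{\sigma^*}=1$. If $\sigma^*$ departs from $i$ at $s$, put $y_i(s,r,\xi(s,r))=1/\sqrt{2\ell}$ for all $r\in[2\ell-1]$. All other entries are zero. If $\sigma^*$ departs from $i$ at $s$, then $(i,s)$ is not blocked. Hence every $\varphi_{i,s}$ vanishes at $z$, and $\V(z)=-\gamma e_m$.

Now take $x$ as in the statement. If $\Sigma(\lambda)<3/4$, then $f_i(x)>-3\gamma/4$ for all $i$. Comparison with $z$ gives $u_0(x)>\gamma/4$.

Suppose that $\Sigma(\lambda)\ge3/4$. For $\omega\in[B]$, let $i_\omega:=((w_1^*(\omega),\dots,w_d^*(\omega)),\omega)$. The pairs $(i_\omega,s_j)$, $0\le j<d$, are all blocked. By \eqref{env} and $(2\ell+1)\delta=\vartheta$,
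$$\Phi_{i_\omega}(X_{i_\omega}x)\ge\alpha\sum_{j=0}^{d-1}\big(t_{i_\omega,s_j}-2\vartheta\big).$$
Let $\sigma\ne\sigma^*$, and let $j$ be the first index with $w_j\ne w_j^*$. Then $\sigma$ departs from $i_\omega$ at $s_{j-1}$ whenever $w_j(\omega)\ne w_j^*(\omega)$, which holds for at least $B/4$ values of $\omega$. Averaging over $\omega$, we obtain
$$\max_if_i(x)\ge\alpha\Big(\frac{\Sigma(\lambda)-\lambda_{\sigma^*}}4-2d\vartheta\Big)-\gamma\ge\alpha\Big(\frac18-\frac1{32}\Big)-\gamma=2\gamma .$$
This completes the proof.
\end{proof}

It remains to show that a method cannot find $\sigma^*$. For an integer $q\ge0$, let $\varphi_{i,s}^q$ be obtained from $\varphi_{i,s}$ by deleting the terms $A_r$ with $r>q$, and let $E_{i,s}^q$ be its envelope. These functions involve $\xi(s,r)$ only for $r\le q$, and they involve $\pi(s)$ only if $q\ge2\ell$.

\begin{lemma}\label{lem:local}
Suppose that a block $Y$ satisfies $|y_i(s,r,\xi(s,r))|\le\iota$ for all $r$ with $q<r<2\ell$. Let $q'\in\{q,q+1\}$, with $q'=q+1$ if $t_{i,s}>\vartheta$. Then $E_{i,s}$ and $E_{i,s}^{q'}$ have the same value and gradient at $Y$.
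\end{lemma}
\begin{proof}
We may assume that $q'<2\ell$. For $r>q$, the value $A_r(Y)$ is within $\delta/4$ of $t_{i,s}-\vartheta-r\delta$. Let $A_r$ be a deleted term, so $r>q'$. If $t_{i,s}\le\vartheta$, then $A_r(Y)\le-\delta/2$. Otherwise, $A_r(Y)\le A_{q+1}(Y)-\delta/2$. In both cases,
$$A_r(Y)\le\varphi_{i,s}^{q'}(Y)-\delta/2 .$$
Let $Y'$ be the minimizer in the definition of $E_{i,s}^{q'}(Y)$. Since $\|Y'-Y\|_2\le\alpha G$ and $2\alpha G^2=\delta/2$, we still have $A_r(Y')\le\varphi_{i,s}^{q'}(Y')$. Thus $\varphi_{i,s}\ge\varphi_{i,s}^{q'}$ everywhere, with equality at $Y'$. It follows that $Y'$ is also the minimizer for $E_{i,s}(Y)$, with the same value.
\end{proof}

\begin{lemma}\label{lem:hide}
The output of every $T$-round method satisfies $\hat\lambda_{\sigma^*}\le1/4$ with probability at least $49/50$.
\end{lemma}
\begin{proof}
By conditioning on its internal randomness, we may assume that the method is deterministic. We run it against a simulated oracle, which keeps a counter $q(s)$, initially zero, at every node. A query $x^i$, $i\in I$, is called {\it near} if $\|X_ix^i\|_2^2\le6$. A node $s$ is {\it touched} in a round if some near query $x^i$ has $t_{i,s}>\vartheta$. At most $6m_0/\vartheta^2$ nodes are touched in one round. The simulated oracle adds one to the counter of each touched node. It then answers with every $E_{i,s}$ replaced by $E_{i,s}^{q(s)}$. We bound the probabilities of two events in this simulated run.

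Let $\mathcal E_1$ be the event that some near query $x^i$ has $|y_i(s,r,\xi(s,r))|>\iota$, where $r$ exceeds the value of $q(s)$ before that round. The earlier answers do not use such a position $\xi(s,r)$, so it is uniform on $[P]$ given the past. A near query has at most $6/\iota^2$ entries of $y_i$ larger than $\iota$ in absolute value. Therefore,
$$\mathbb P(\mathcal E_1)\le\frac{6Tm_0}{\iota^2P}\le\frac1{100}.$$
Outside $\mathcal E_1$, the simulated run coincides with the true run, by induction on the rounds. For near queries, this follows from Lemma~\ref{lem:local}. For the other queries, it follows from the second formula in Lemma~\ref{lem:shape}, which also holds for the truncated functions.

Call a node {\it heavy} if its counter is at least $\ell$. Since $T\le d\ell$, there are never more than
$$R:=6dm_0/\vartheta^2=24576\,d^3m_0$$
heavy nodes. For a node $s$, stop the simulated run when $q(s)$ reaches $2\ell$, after the counters of that round are updated and before the answers are given. If this never happens, let the run finish. We use the stopped run to define a set $\mathcal H(s)$ of at most $R$ children of $s$.
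\begin{itemize}
\item If $s$ has length less than $d-1$, then $\mathcal H(s)$ is the set of its heavy children at the end of the stopped run.
\item If $s$ has length $d-1$ and the run finishes, then $\mathcal H(s)$ is the set of its children $\sigma$ with $\hat\lambda_\sigma>1/4$. If the run is stopped, then $\mathcal H(s)=\emptyset$.
\end{itemize}
The stopped run never uses $\pi(s)$, and the event $s_j=s$ depends only on the pointers of the proper prefixes of $s$. So $\pi(s)$ is independent of the pair formed by $\mathcal H(s)$ and this event. Let $\mathcal E_2$ be the event that $s_{j+1}\in\mathcal H(s_j)$ for some $j<d$. Then
$$\mathbb P(\mathcal E_2)\le\frac{dR}{|\mathcal W|}\le24576\,d^4\,400^d\exp(-25d)\le\frac1{100}.$$

Assume that $\mathcal E_2$ does not occur. Let $T_j$ be the round in which $q(s_j)$ reaches $2\ell$, with $T_j=\infty$ if there is none. We have $T_0\ge2\ell$. Let $j<d-1$. If $T_j<\infty$, then $q(s_{j+1})<\ell$ after round $T_j$, so $T_{j+1}>T_j+\ell$. If $T_j=\infty$, then $q(s_{j+1})<\ell$ at the end, so $T_{j+1}=\infty$. Hence $T_{d-1}>d\ell\ge T$. The run for $s_{d-1}$ therefore finishes, and $\sigma^*\notin\mathcal H(s_{d-1})$ means that $\hat\lambda_{\sigma^*}\le1/4$. Outside $\mathcal E_1\cup\mathcal E_2$, the same is true for the output of the true run.
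\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling the objectives, we may assume that $C=56$.

Let $m\ge400$. Choose $d:=\min\{T,\lfloor\log_{400}m\rfloor\}$ and $\ell:=\lceil T/d\rceil$. Then $m_0\le m$, $T\le d\ell$, and $2\ell+1\le5T/d$. By Lemmas~\ref{lem:shape}, \ref{lem:values}, and~\ref{lem:hide}, the conclusion holds for every $\mu\le\gamma/4$, and
$$\frac\gamma4=\frac1{2^{15}d(2\ell+1)^2}\ge\frac{d}{25\cdot2^{15}\,T^2}.$$
Since $d\ge\min\{T,\log_2(2m)/20\}$, this is the required bound.

For $m<400$, it suffices to obtain the classical bound of order $1/T^2$, and one block is enough. Use the constants above with $d=1$ and $\ell=T+1$. Take a scalar $\lambda$, a single node $s$, and a single nonlinear objective $f_1$, with $t_{1,s}=\lambda$ and $(1,s)$ not blocked. The other objectives are $-\gamma\lambda$. As before, some $z\in\Omega$ has $\V(z)=-\gamma e_m$. Apply the estimate for $\mathcal E_1$ with the output counted as one more query. Since $q(s)\le T$, with probability at least $99/100$ the output satisfies $|\hat y_1(s,T+1,\xi(s,T+1))|\le\iota$. The term $A_{T+1}$ and \eqref{env} then give $f_1(\hat x)\ge\alpha(\hat\lambda-2\vartheta)-\gamma$. Thus $f_1(\hat x)\ge2\gamma$ if $\hat\lambda\ge3/4$, and $u_0(\hat x)>\gamma/4$ otherwise. Here $\gamma/4=2^{-15}(2T+3)^{-2}$, which completes the proof.
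\end{proof}

\section{Examples}\label{sec7}

We illustrate Theorem~\ref{thm:upper} on two classes of problems. The comparisons concern proved bounds; we report no numerical experiments.

\begin{example}[Shared and private variables]
Let $x=(x^0,x^1,\dots,x^m)$, and let $\Omega$ be a compact convex subset of a product of $m+1$ Euclidean unit balls. Suppose that $f_i$ depends only on $(x^0,x^i)$ and has an $L$-Lipschitz gradient. This is the pattern of variables in multi-task learning \cite{SK}, and $\Omega$ may couple the tasks through common resources. Take $\|x\|_j=\|x^j\|_2$ and $h_j(x)=\|x^j\|_2^2$ for $j=0,\dots,m$. Then (A3) holds with $\nu=1$, $\rho_{i0}=\rho_{ii}=1/2$, and $C=L$. The squared Euclidean diameter of $\Omega$ can be of order $m$. Table~\ref{tab} shows the resulting bounds for $\mu\le L$.

If the $f_i$ are only $G$-Lipschitz, then (A3) holds with $\nu=0$ and $C=2\sqrt2G$. For $\mu\le G$, the same algorithm needs $O(G^2\log(2m)/\mu^2)$ evaluations, whereas the Euclidean subgradient bound is $O(G^2m/\mu^2)$.
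\end{example}

\begin{table}[h]
\centering
\caption{Evaluations needed for accuracy $\mu$ with shared and private variables.}\label{tab}
\begin{tabular}{ll}
\hline
Method & Evaluations\\ \hline
Conditional gradient, affine-invariant analysis \cite{VDJF} & $O(L/\mu)$\\
Acceleration in one norm \cite{TFYacc,VDJF} & $O(\sqrt{Lm/\mu})$\\
{\bf B-GCG} & $O(\min\{L/\mu,\sqrt{L\log(2m)/\mu}\})$\\ \hline
\end{tabular}
\end{table}

\begin{example}[Boxes and unknown metrics]
Let $\Omega=[-1,1]^n$, and suppose that $D_{f_i}(y,x)\le\frac12(y-x)^\top A_i(y-x)$ on $\Omega$, with positive semidefinite matrices $A_i$ that are unknown. Put
$$C_{\rm FW}:=\max_{i\in[m]}\ \max_{x,y\in\Omega}(y-x)^\top A_i(y-x)=4\max_{i\in[m]}\ \max_{x\in\Omega}x^\top A_ix .$$
For quadratic objectives with Hessians $A_i$, this is the curvature constant in the conditional gradient rate $O(C_{\rm FW}/T)$.

Nesterov \cite{Nes} proved that for positive semidefinite $A$, the maximum of $\operatorname{tr}(AZ)$ over positive semidefinite $Z$ with unit diagonal is at most $\frac\pi2\max_{x\in\Omega}x^\top Ax$. By semidefinite duality, there is a diagonal matrix $\Delta_i$ such that $\Delta_i-A_i$ is positive semidefinite and $\operatorname{tr}\Delta_i\le\pi C_{\rm FW}/8$. Hence Assumption~\ref{ass} holds with $\|x\|_j=|x_j|$, $h_j(x)=x_j^2$, $M=n$, $\nu=1$, and $C=\pi C_{\rm FW}/16$. Without any knowledge of the $A_i$, Algorithm~\ref{alg1} has the rate
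$$O\big(C_{\rm FW}\log(2n)/T^2\big),$$
whatever the number of objectives.
\end{example}

\section*{Conclusion}

We determined the evaluation complexity of convex multiobjective optimization over a compact set when each objective is smooth in its own norm. The different norms cost a factor of order $\log m$ in the accelerated rate, and this cost is unavoidable. The conditional gradient rate $O(1/T)$ is the best achievable one precisely when $\log m$ is at least of order $T$. One adaptive algorithm is optimal in both regimes.

Some questions remain. For $\nu<1$, we do not know whether the logarithmic factor in Theorem~\ref{thm:upper}(b) is necessary. The instances of Theorem~\ref{thm:lower} have very large dimension, and the optimal rate in a prescribed dimension is not determined here.

\begin{thebibliography}{99}

\bibitem{AHK} Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. 8, 121--164 (2012)

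\bibitem{AFP1} Assun\c c\~ao, P.B., Ferreira, O.P., Prudente, L.F.: Conditional gradient method for multiobjective optimization. Comput. Optim. Appl. 78, 741--768 (2021)

\bibitem{AFP2} Assun\c c\~ao, P.B., Ferreira, O.P., Prudente, L.F.: A generalized conditional gradient method for multiobjective composite optimization problems. Optimization 74 (2025)

\bibitem{CTY} Chen, J., Tang, L., Yang, X.: Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253 (2024)

\bibitem{DG} Diakonikolas, J., Guzm\'an, C.: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. 21 (2020)

\bibitem{DN} Doikov, N., Nesterov, Yu.: High-order optimization methods for fully composite problems. SIAM J. Optim. 32, 2402--2427 (2022)

\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 95--110 (1956)

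\bibitem{GF} Gebrie, A.G., Fukuda, E.H.: Adaptive generalized conditional gradient method for multiobjective optimization. arXiv:2404.04174 (2024)

\bibitem{GN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 1--14 (2015)

\bibitem{Jaggi} Jaggi, M.: Revisiting Frank-Wolfe: projection-free sparse convex optimization. In: Proc. ICML, pp. 427--435 (2013)

\bibitem{JT} Jambulapati, A., Tian, K.: Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627 (2023)

\bibitem{Lan} Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 1--45 (2015)

\bibitem{LZ} Lan, G., Zhou, Y.: Conditional gradient sliding for convex optimization. SIAM J. Optim. 26, 1379--1409 (2016)

\bibitem{LNN} Lemar\'echal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. 69, 111--147 (1995)

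\bibitem{Loginov} Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., Dvinskikh, D.: The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026)

\bibitem{MG} Mart\'inez-Rubio, D., Guzm\'an, C.: Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701 (2026)

\bibitem{Nem} Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 451--463 (1994)

\bibitem{Nes} Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9, 141--160 (1998)

\bibitem{SK} Sener, O., Koltun, V.: Multi-task learning as multi-objective optimization. In: Proc. NeurIPS (2018)

\bibitem{Sherman} Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: Proc. STOC, pp. 452--460 (2017)

\bibitem{SP} Sonntag, K., Peitz, S.: Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems. J. Optim. Theory Appl. 201, 539--582 (2024)

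\bibitem{TFYacc} Tanabe, H., Fukuda, E.H., Yamashita, N.: An accelerated proximal gradient method for multiobjective optimization. Comput. Optim. Appl. 86, 421--455 (2023)

\bibitem{TFYmerit} Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. Optimization 73 (2024)

\bibitem{VDJF} Vladarean, M.-L., Doikov, N., Jaggi, M., Flammarion, N.: Linearization algorithms for fully composite optimization. In: Proc. COLT (2023). arXiv:2302.12808

\bibitem{ZG} Zoll, A., Grimmer, B.: A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566 (2025)

\end{thebibliography}

\end{document}
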